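\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Sol}{{\mathcal Sol}}
\newcommand{\ec}{{\rm e}_C}
\newcommand{\conv}{{\rm co}\,}
\newcommand{\cone}{{\rm cone}\,}
\newcommand{\cl}{{\rm cl}\,}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\Tang}[2]{{\rm T}(#1;#2)}
\newcommand{\Iw}[2]{{\rm I_w}(#1;#2)}
\newcommand{\Nor}[2]{{\rm N}(#1;#2)}

\title[Set-inclusive constraint systems without error bounds]{On set-inclusive
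constraint systems without error bounds: exact tangential approximations and
sharp codimension thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
A theorem of Uderzo estimates from inside the contingent cone to the solution
set of a system $x\in S$, $F(x)\subseteq C$. It assumes that $F$ is
semicontinuous and metrically $C$-increasing, which forces an error bound and
excludes cones with empty interior. Here semicontinuity is removed, the estimate
is enlarged to one that is exact for every Lipschitz prederivative, and metric
increase is replaced by a weaker property that implies no error bound. For such
prederivatives and derivable $S$, this property is necessary and sufficient for
the estimate to survive higher-order perturbations. The theorem is also extended
to cones of codimension $k$, that is, to $k$ additional equations, which need
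only be continuous and differentiable at the reference point. Under the usual
qualification condition, the extension holds for every closed $S$ if $k\le1$,
for every finite union of polyhedra if $k\le2$, and for every convex $S$ whatever
$k$ is. Both thresholds are sharp, and they also govern the associated
multiplier rule.
\end{abstract}

\maketitle

\begin{flushright}
{\small
``Praeter illam Geometriae partem, quae circa quantitates versatur \dots",\\
L. Euler, {\it Solutio problematis ad geometriam situs pertinentis}, E. 53.}
\end{flushright}

\section{Introduction}\label{Sect1}

Whoever linearizes a constraint system trusts that the solutions of the simpler
problem are close to solutions of the original one. Lagrange's method rests on
this trust, and two kinds of argument have been devised to justify it. The metric
one, which goes back to Lyusternik \cite{Lyus34}, bounds the distance from the
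solution set by the residual of the system. It copes with very irregular side
constraints, but it needs information on the data in a whole neighbourhood of the
reference solution. The topological one, found for instance in
\cite{Bolt75,Halk74}, needs derivatives at one point only, but it traditionally
relies on convexity.

This paper examines how much of both advantages can be retained for
set-inclusive generalized equations. Let $S\subseteq\R^n$ be closed, let
$C\ne\R^m$ be a closed convex cone in $\R^m$ with nonempty interior, and let
$F:\R^n\rightrightarrows\R^m$ and $g:\R^n\longrightarrow\R^k$, with $k\ge0$. The
problem is
$$
  \hbox{find $x\in S$ such that}\quad F(x)\subseteq C,\quad g(x)=0,
  \leqno({\rm IGE}_k)
$$
and its solution set is denoted by $\Sol$. It can be read as the single inclusion
$F(x)\times\{g(x)\}\subseteq C\times\{0\}$ into a cone of codimension $k$. Every
closed convex cone other than a subspace has this form in suitable coordinates.
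The component transversal to the cone is taken single-valued because otherwise
first-order data guarantee nothing: for any linear $M$, the inclusion
$Mx+|x|^2\B\subseteq\{0\}$, with $\B$ the unit ball, is solved by $x=0$ alone.

\begin{example}[Robust constraints with balance equations]
Suppose that a decision $x$ must satisfy $f(x,\omega)\in C$ in every scenario
$\omega\in\Omega$, together with $k$ balance equations and some either--or
conditions between linear inequalities. This is $({\rm IGE}_k)$ with
$F(x)=f(x,\Omega)$ and with $S$ a finite union of polyhedra.
\end{example}

The tangential analysis of $({\rm IGE}_0)$ was started by Uderzo in
\cite{Uder18b} (see also \cite{Uder22}). His main result,
\cite[Theorem 3.3]{Uder18b}, reads as follows; the terms are recalled in Section
\ref{Sect2}. Let $F$ be lower semicontinuous near $\bar x\in\Sol$, Hausdorff
$C$-upper semicontinuous at $\bar x$, and metrically $C$-increasing around
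$\bar x$ relative to $S$. If $H$ is a Lipschitz outer prederivative of $F$ at
$\bar x$, then
\begin{equation}\label{in:old}
  \{v:\ H(v)\subseteq C\}\cap\Tang{S}{\bar x}\subseteq\Tang{\Sol}{\bar x}.
\end{equation}
For an arbitrary outer prederivative, the same holds with the weak feasible
direction cone in place of $\Tang{S}{\bar x}$. Equality is proved in
\cite[Theorem 3.8]{Uder18b} when $0\in F(\bar x)$ and $H$ is a prederivative
generated by a bounded set of linear mappings. As pointed out in
\cite[Remark 2.6]{Uder18b}, equality systems are beyond the reach of the method.
Later work treats concave mappings \cite{Uder19} and parameterized inclusions
\cite{Uder20}, again by way of error bounds. For infinitely many uniformly
differentiable inequalities, Mordukhovich and Nghia \cite{MorNgh13} compute
normal cones under a qualification condition at the point, with strictly
differentiable equations and no set $S$.

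Theorem \ref{thm:main} below contains Uderzo's theorem and improves it in three
respects.

\begin{itemize}
\item[(1)] {\it Hypotheses.} The semicontinuity assumptions on $F$ are dropped,
and the Lipschitz continuity of $H$ is relaxed to upper semicontinuity. Metric
increase is replaced by {\it asymptotic $C$-increase}, which does not imply even a
H\"older error bound. For Lipschitz prederivatives and derivable $S$, no weaker
property of $F$ gives a conclusion that is stable under higher-order
perturbations (Theorem \ref{thm:nec}).

\item[(2)] {\it Conclusion.} The left side of \eqref{in:old} is replaced by a
larger cone. It equals $\Tang{\Sol}{\bar x}$ for every Lipschitz prederivative,
whether or not $0\in F(\bar x)$.

\item[(3)] {\it Cones with empty interior.} Equations are admitted, with $g$
merely continuous and differentiable at $\bar x$. How many can be admitted
depends on $S$: one for arbitrary closed sets, two for finite unions of
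polyhedra, and any number for convex sets. Neither finite bound can be raised
(Theorem \ref{thm:sharp}).
\end{itemize}

In (3), the topological step for convex sets is the classical one of
\cite{Bolt75,Halk74}. That some restriction is needed for general closed sets is
known from Bressan \cite{Bres07}. Answering a question of Sussmann, he constructed
two closed subsets of $\R^4$ that meet at a single point, although a Boltyanskii
cone to one is strongly transversal to the Clarke cone to the other (see
\cite{Suss06} for consequences in control theory). To the best of the author's
knowledge, the exact thresholds are new, including the fact that finite unions of
polyhedra admit two equations but not three.

Section \ref{Sect2} introduces asymptotic increase and the cones involved, and
gives two criteria for this property. Section \ref{Sect3} contains the main
theorem and the results on its sharpness. Section \ref{Sect4} derives optimality
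conditions.

\section{Analysis tools}\label{Sect2}

The Euclidean norm is $|\cdot|$, $\ball{x}{r}$ is a closed ball, and $\B$ and
$\Sph$ are the closed unit ball and the unit sphere. The negative dual of a cone
$K$ is $K^\ominus$, and $a_+=\max\{a,0\}$. The notation $t_j\downarrow0$ means that
$t_j>0$ and $t_j\to0$, while $a_j\le o(t_j)$ means that $\limsup_ja_j/t_j\le0$.

Throughout, $\bar x\in\Sol$ is a point with $F(\bar x)\ne\varnothing$, and $g$ is
continuous near $\bar x$ and Fr\'echet differentiable at $\bar x$. Its derivative
at $\bar x$ is denoted by $M$, and
$$
  S_M=S\cap(\bar x+\ker M).
$$
For $k=0$ this means $\ker M=\R^n$ and $S_M=S$. All proofs are written for
$\bar x=0$, to which one reduces by translation.

\subsection{Elements of set-valued analysis}

As in \cite{Uder19}, inclusions will be scalarized by support functions. The
{\it signed excess} of $A\subseteq\R^m$ over $C$ is
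$$
  \ec(A)=\sup\{\langle\lambda,y\rangle:\ y\in A,\ \lambda\in C^\ominus\cap\Sph\}
  \in[-\infty,+\infty].
$$

\begin{remark}\label{rem:exc}
Let $r\ge0$. The following facts are immediate from the definition and from the
formula $\dist{y}{C}=\max\{\langle\lambda,y\rangle:\lambda\in C^\ominus\cap\B\}$.

(i) $A\subseteq C+r\B$ iff $\ec(A)\le r$, and $A+r\B\subseteq C$ iff
$\ec(A)\le-r$.

(ii) $\ec(A+r\B)=\ec(A)+r$ and $\ec(A+C)=\ec(\cl A)=\ec(A)$.

(iii) Fix once and for all $\bar c$ with $\bar c+\B\subseteq C$. Then
$\langle\lambda,\bar c\rangle\le-1$ on $C^\ominus\cap\Sph$, so that
$\ec(A+r\bar c)\le\ec(A)-r$ and $\ec(A-r\bar c)\ge\ec(A)+r$.
\end{remark}

Set-valued mappings are not required to have closed values. For
$G:\R^n\rightrightarrows\R^m$, put $G^{+1}(A)=\{x:G(x)\subseteq A\}$. The mapping
$G$ is {\it Lipschitz} on a set if, for some $\ell\ge0$, one has
$G(x)\subseteq G(x')+\ell|x-x'|\B$ for all $x,x'$ in that set. It is {\it
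Hausdorff $C$-upper semicontinuous} (u.s.c.) at $x$ if, for every $\epsilon>0$,
one has $G(x')\subseteq G(x)+C+\epsilon\B$ for all $x'$ near $x$. Finally,
$F\preceq G$ means that, for every $\epsilon>0$,
$$
  F(x)\subseteq G(x)+\epsilon|x-\bar x|\B\quad\hbox{for all $x$ near $\bar x$.}
$$
This relation is reflexive and transitive.

\subsection{The asymptotic $C$-increase property}

Let $\bar x\in E\subseteq\R^n$. According to \cite{Uder18a,Uder18b}, $G$ is {\it
metrically $C$-increasing} around $\bar x$ relative to $E$ if there are $\alpha>1$
and $\delta>0$ such that, for all $x\in E\cap\ball{\bar x}{\delta}$ and
$r\in(0,\delta)$, some $z\in E\cap\ball{x}{r}$ satisfies
\begin{equation}\label{in:metincr}
  \cl(G(z)+\alpha r\B)\subseteq\cl(G(x)+C+r\B).
\end{equation}
This asks for an improvement at every point and at every scale. The next notion
concerns only nearly feasible points $x$, and only the scale $|x-\bar x|$.

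\begin{definition}[Asymptotically $C$-increasing mapping]\label{def:asy}
$G$ is {\it asymptotically $C$-increasing} at $\bar x$ relative to $E$ if for
every $\epsilon>0$ there is $\eta>0$ with the following property: whenever
$x\in E$, $t=|x-\bar x|\in(0,\eta]$ and $G(x)\subseteq C+\eta t\B$, there is
$z\in E\cap\ball{x}{\epsilon t}$ with $G(z)+\eta t\B\subseteq C$.
\end{definition}

\begin{proposition}[Metric increase implies asymptotic increase]\label{pro:met}
If $G$ is metrically $C$-increasing around $\bar x$ relative to $E$, then it is
asymptotically $C$-increasing at $\bar x$ relative to $E$.
\end{proposition}

\begin{proof}
By Remark \ref{rem:exc}(ii), inclusion \eqref{in:metincr} gives
\begin{equation}\label{in:step}
  \ec(G(z))\le\ec(G(x))-(\alpha-1)r.
\end{equation}
Given $\epsilon>0$, choose
$0<\eta<\min\{\delta,\delta/\epsilon,(\alpha-1)\epsilon/2\}$. For $x$ and $t$ as
in Definition \ref{def:asy}, take $r=\epsilon t$. Then
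$\ec(G(z))\le\eta t-2\eta t=-\eta t$.
\end{proof}

\begin{remark}\label{rem:solid}
The derivation of \eqref{in:step} does not use the interior of $C$. Applied to
$G=F$ and $x=\bar x$, it gives $F(z)+(\alpha-1)r\B\subseteq C$. If $F$ is lower
semicontinuous at $\bar x$, then $F(z)\ne\varnothing$ for small $r$. So the
hypotheses of \cite[Theorem 3.3]{Uder18b} imply that $C$ has nonempty interior,
as assumed here.
\end{remark}

\subsection{Generalized differentiation tools}

The {\it contingent cone} $\Tang{S}{\bar x}$ consists of all $v$ such that
$\bar x+t_jv_j\in S$ for some $t_j\downarrow0$ and $v_j\to v$. The {\it weak
feasible direction cone} $\Iw{S}{\bar x}$ consists of those $v$ for which one can
take $v_j=v$. The {\it limiting normal cone} $\Nor{S}{\bar x}$ consists of all
limits of vectors $\nu_j\in\Tang{S}{x_j}^\ominus$, with $x_j\in S$ and
$x_j\to\bar x$. By \cite[Proposition 6.27]{RocWet98},
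\begin{equation}\label{in:NT}
  \Nor{\Tang{S}{\bar x}}{0}\subseteq\Nor{S}{\bar x}.
\end{equation}

\begin{remark}\label{rem:dini}
If $K$ is closed and convex and $0\in K$, the sets $K/t$ increase as
$t\downarrow0$, and their union is dense in $\Tang{K}{0}$. By Dini's theorem,
$\dist{y}{K/t}\to0$ uniformly on bounded subsets of $\Tang{K}{0}$.
\end{remark}

\begin{definition}[Admissible set]\label{def:adm}
Let $T=\Tang{S}{\bar x}$. The set $S$ is {\it conically parametrized} at $\bar x$
if, for some $\delta>0$, there is a continuous
$\Psi:T\cap\delta\B\longrightarrow S$ with $\Psi(v)=\bar x+v+o(|v|)$. It is {\it
$k$-admissible} at $\bar x$ in each of the following cases:
\begin{itemize}
\item[(a)] $k\le1$;
\item[(b)] $k=2$, $S$ is conically parametrized at $\bar x$, and $T$ is a finite
union of closed convex cones;
\item[(c)] $S$ is conically parametrized at $\bar x$ and $T$ is convex.
\end{itemize}
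\end{definition}

A finite union of polyhedra coincides with $\bar x+T$ near $\bar x$, so it is
$2$-admissible. A closed convex set satisfies (c): by Remark \ref{rem:dini}, one
may take as $\Psi(v)$ the projection of $\bar x+v$ onto $S$. Case (c) is a version
of Boltyanskii's notion of tent \cite{Bolt75}. All three cases are invariant under
$C^1$ changes of coordinates.

Let $H:\R^n\rightrightarrows\R^m$ be positively homogeneous, that is,
$0\in H(0)$ and $H(tv)=tH(v)$ for $t>0$. Put
$$
  F_H(x)=F(\bar x)+H(x-\bar x).
$$
Following \cite{Ioff81,Uder18b}, $H$ is an {\it outer prederivative} of $F$ at
$\bar x$ if $F\preceq F_H$, and a {\it prederivative} if also $F_H\preceq F$.
Since $\langle\lambda,y\rangle\le0$ for $y\in F(\bar x)$ and
$\lambda\in C^\ominus$, the quotient below is nondecreasing in $t$. One can
therefore define
$$
  d_H(v)=\lim_{t\downarrow0}\frac{\ec(F(\bar x)+tH(v))}{t}\in[-\infty,+\infty],
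  \qquad L_H=\{v:\ d_H(v)\le0\}.
$$
The cone $L_H$ will replace $H^{+1}(C)$. It can be computed from the Pontryagin
difference of $C$ and $F(\bar x)$. Set
$$
  P=\{y\in\R^m:\ F(\bar x)+y\subseteq C\},\qquad D=\Tang{P}{0}.
$$
Both sets are closed and convex, and $C\subseteq P\subseteq D$. If
$0\in F(\bar x)$ then $D=C$, and if $F(\bar x)=\{y\}$ then $D=\Tang{C}{y}$. The
role of $D$ is similar to that of the almost active indices in \cite{MorNgh13}.

\begin{proposition}[The cone $L_H$]\label{pro:L}
{\rm (i)} One has $H^{+1}(C)\subseteq L_H\subseteq H^{+1}(D)$. If $H$ has bounded
values, then $L_H=H^{+1}(D)$.

{\rm (ii)} Let $t_j\downarrow0$ and $v_j\to v$. If $H$ is Hausdorff $C$-u.s.c. at
$v$, then
$$
  \limsup_{j\to\infty}\ec(F_H(\bar x+t_jv_j))/t_j\le d_H(v).
$$
If $H$ is Lipschitz, these quotients converge to $d_H(v)$.
\end{proposition}

\begin{proof}
(i) If $H(v)\subseteq C$, then $F(0)+tH(v)\subseteq C$ for all $t>0$, so
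$v\in L_H$. If $v\in L_H$ and $\epsilon>0$, then $\ec(F(0)+tH(v))\le\epsilon t$
for some $t>0$. By Remark \ref{rem:exc}(iii),
$t(H(v)+\epsilon\bar c)\subseteq P$. Hence $H(v)+\epsilon\bar c\subseteq D$, and
letting $\epsilon\downarrow0$ gives $H(v)\subseteq D$. Conversely, let $H(v)$ be a
bounded subset of $D$ and let $\epsilon>0$. By Remark \ref{rem:dini},
$tH(v)\subseteq P+\epsilon t\B$ for small $t$, whence $d_H(v)\le\epsilon$.

(ii) Given $\epsilon>0$, for large $j$ one has
$H(v_j)\subseteq H(v)+C+\epsilon\B$, and so
$$
  \ec(F(0)+t_jH(v_j))\le\ec(F(0)+t_jH(v))+\epsilon t_j.
$$
If $H$ is Lipschitz, the same holds with $v$ and $v_j$ interchanged.
\end{proof}

The following two instances of Mordukhovich's criterion for the metric regularity
of constraint systems will be used (see \cite[Theorem 9.43 and Example
9.44]{RocWet98}). They will be applied to first-order data only, never to $F$ or
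$g$.

\begin{proposition}[Metric regularity criterion]\label{pro:reg}
Let $E\subseteq\R^n$ be closed, with $0\in E$, and suppose that
$M^\top\mu\in\Nor{E}{0}$ only for $\mu=0$.

{\rm (i)} There are $\kappa,\delta>0$ such that
\begin{equation}\label{in:reg}
  \dist{x}{E\cap M^{-1}(y)}\le\kappa|Mx-y|,\quad
  \forall x\in E\cap\delta\B,\ \forall y\in\delta\B.
\end{equation}

{\rm (ii)} Let $h:\R^n\longrightarrow\R$ be sublinear, with
$0\notin\partial h(0)+M^\top(\R^k)+\Nor{E}{0}$. Then there are $\kappa,\delta>0$
such that, for $x\in E\cap\delta\B$ and $|a|\le\delta$,
$$
  \dist{x}{\{z\in E:\ Mz=0,\ h(z)\le a\}}\le\kappa\big(|Mx|+(h(x)-a)_+\big).
$$
\end{proposition}

A {\it fan} is a positively homogeneous, convex-valued mapping $H$ with
$H(v+v')\subseteq H(v)+H(v')$. Suppose that its values are nonempty and compact.
Then $v\mapsto\max\{|y|:y\in H(v)\}$ is finite and sublinear, hence bounded by a
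multiple of $|v|$, and it follows that $H$ is Lipschitz. If $D\ne\R^m$, the
function
$$
  h(v)=\max\{\langle\lambda,y\rangle:\ y\in H(v),\ \lambda\in D^\ominus\cap\Sph\}
$$
is finite and sublinear, and one puts $Q=\partial h(0)$. If $D=\R^m$, put
$h\equiv-\infty$ and $Q=\varnothing$. In both cases $H^{+1}(D)=\{v:h(v)\le0\}$.
The qualification conditions to be considered are
\begin{equation}\tag{Q1}\label{Q1}
  M^\top\mu\in\Nor{S}{\bar x}\quad\Longrightarrow\quad\mu=0,
\end{equation}
\begin{equation}\tag{Q2}\label{Q2}
  0\notin Q+M^\top(\R^k)+\Nor{S}{\bar x}.
\end{equation}

\begin{proposition}[Asymptotic increase via fans]\label{pro:fan}
Let $H$ be a fan with nonempty compact values. Under \eqref{Q1} and \eqref{Q2},
$F_H$ is asymptotically $C$-increasing at $\bar x$ relative to $S_M$.
\end{proposition}

\begin{proof}
Fix $\epsilon\in(0,1)$. Let $x\in S_M$, $t=|x|\in(0,\eta]$ and
$\ec(F_H(x))\le\eta t$. The smallness requirements imposed below on $\eta$ do not
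depend on $x$. The first step is to find $\beta>0$, independent of $x$ and $\eta$,
and $z\in S_M\cap\ball{x}{\epsilon t}$ such that
\begin{equation}\label{in:inD}
  H(z/t)+\beta\B\subseteq D.
\end{equation}
If $D=\R^m$, take $z=x$ and $\beta=1$. Otherwise, let $\kappa$ and $\delta$ be
given by Proposition \ref{pro:reg}(ii) for $E=S$, put $\beta=\epsilon/(2\kappa)$,
and require $\eta\le\min\{\delta,\delta/\beta,\beta/|\bar c|\}$. By Remark
\ref{rem:exc}(iii), $H(x)+\eta t\bar c\subseteq P\subseteq D$, so
$h(x)\le\eta t|\bar c|\le\beta t$. Taking $a=-\beta t$, one finds $z\in S_M$ with
$h(z)\le-\beta t$ and $|z-x|\le2\kappa\beta t=\epsilon t$. This gives
\eqref{in:inD}.

Since $|z/t|\le2$, the left side of \eqref{in:inD} lies in a fixed ball. By Remark
\ref{rem:dini}, it is contained in $P/t+(\beta/2)\B$ if $\eta$ is small.
Multiplying by $t$ and adding $F(0)$, one obtains
$$
  F_H(z)+\beta t\B\subseteq C+(\beta t/2)\B.
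$$
Thus $\ec(F_H(z))\le-\beta t/2$, and it remains to require $\eta\le\beta/2$.
\end{proof}

\section{Tangential approximation of solution sets}\label{Sect3}

The first step is to pass from the linearized equations to the true ones without
leaving $S$. This is the only place where the number $k$ matters.

\begin{proposition}[Persistence of zeros]\label{pro:zeros}
Let $k\ge1$, let $S$ be $k$-admissible at $\bar x$, and let \eqref{Q1} hold. If
$t_j\downarrow0$, $z_j\in S_M$ and $(z_j-\bar x)/t_j\to u$, then
$$
  \dist{z_j}{S\cap g^{-1}(0)}=o(t_j).
$$
\end{proposition}

\begin{proof}
The argument uses a lifting property familiar for co-Lipschitz mappings (cf.\
\cite{BJLPS99}). Let a closed set $E$ satisfy \eqref{in:reg}. Let $x\in E$, let
$\gamma:[0,\tau]\longrightarrow\delta\B$ be $1$-Lipschitz with $\gamma(0)=Mx$, and
suppose that $|x|+\kappa\tau\le\delta$. Then there is a $\kappa$-Lipschitz path
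$\xi:[0,\tau]\longrightarrow E$ with $\xi(0)=x$ and $M\xi=\gamma$. Indeed, for
each $N$, estimate \eqref{in:reg} yields successively points
$x_0=x,x_1,\dots,x_N\in E\cap\delta\B$ with
$$
  Mx_i=\gamma(i\tau/N),\qquad |x_i-x_{i-1}|\le\kappa\tau/N.
$$
The polygonal paths through these points are $\kappa$-Lipschitz. By the
Arzel\`a--Ascoli theorem a subsequence converges uniformly, and since $E$ is
closed its limit is the required $\xi$.

It suffices to show that, for every small $\epsilon>0$, the distance in the
statement is at most $2\epsilon t_j$ for large $j$.

\smallskip
{\it Case} (a). Here $k=1$. By Proposition \ref{pro:reg}(i), $E=S$ satisfies
\eqref{in:reg}. Put $\tau_j=\epsilon t_j/\kappa$. For large $j$, the two paths
$s\mapsto\pm s$, $0\le s\le\tau_j$, have liftings starting from $z_j$. These lie
in $S\cap\ball{z_j}{\epsilon t_j}$, and at their endpoints $g$ takes the values
$\pm\tau_j+o(t_j)$. For large $j$ these values have opposite signs. Hence $g$
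vanishes somewhere on the union of the two liftings, which is connected.

\smallskip
In the other two cases, put $T=\Tang{S}{0}$ and $X=T\cap\ball{u}{\epsilon}$, and
note that $u\in T\cap\ker M$. For large $j$, the mappings
$$
  g_j(v)=g(\Psi(t_jv))/t_j
$$
are defined and continuous on $X$, and they converge to $M$ uniformly on $X$. A
zero $v\in X$ of $g_j$ gives the point $\Psi(t_jv)\in S\cap g^{-1}(0)$, whose
distance from $z_j$ is at most $\epsilon t_j+o(t_j)$. So it is enough to find
$r>0$ such that every continuous $f:X\longrightarrow\R^k$ with $|f-M|<r$ on $X$
has a zero.

\smallskip
{\it Case} (b). Write $T=T_1\cup\dots\cup T_l$, with closed convex cones $T_i$.
Let $\epsilon$ be so small that every $T_i$ meeting $\ball{u}{\epsilon}$ contains
$u$. Then $X$ is star-shaped about $u$. By \eqref{in:NT} and Proposition
\ref{pro:reg}(i), $E=T$ satisfies \eqref{in:reg}, and by homogeneity it does so
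with the same $\kappa$ for every $\delta$. Put
$$
  r=\frac{\epsilon}{\kappa(1+2\pi l)}.
$$
Let $\gamma$ be the unit-speed path in $\R^2$ that goes straight from $0$ to
$(r,0)$ and then runs $l$ times counterclockwise around the circle $r\Sph$. Its
length is $\epsilon/\kappa$, so it has a lifting that starts from $u$ and stays
in $X$.

Let $u_i$ be the position of the lifting after $i$ full turns, $i=0,\dots,l$. Two
of these $l+1$ points, say $u_a$ and $u_b$ with $a<b$, belong to the same cone
among $T_1,\dots,T_l$. The segment joining them lies in $X$, and $M$ is constantly
equal to $(r,0)$ on it. Following the lifting from $u_a$ to $u_b$ and returning
along the segment, one obtains a loop $\zeta$ in $X$ such that $M\circ\zeta$ lies
on $r\Sph$ and has winding number $b-a\ne0$.

If $|f-M|<r$ on $X$, the linear homotopy from $M\circ\zeta$ to $f\circ\zeta$
avoids $0$, so $f\circ\zeta$ also has winding number $b-a$. But $\zeta$ is
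contractible in $X$. If $f$ had no zero in $X$, then $f\circ\zeta$ would be
contractible in $\R^2\setminus\{0\}$, a contradiction.

\smallskip
{\it Case} (c). The dual of the convex cone $M(T)$ is
$\{\mu:M^\top\mu\in T^\ominus\}$, which is $\{0\}$ by \eqref{Q1}. Hence
$M(T)=\R^k$. Choose $u_i^\pm\in T$ with $Mu_i^\pm=\pm b_i$, where $b_1,\dots,b_k$
is the canonical basis, and put
$$
  \sigma(y)=u+\sum_{i=1}^k\big((y_i)_+u_i^++(-y_i)_+u_i^-\big).
$$
Then $\sigma$ is continuous, $M\sigma(y)=y$, and $\sigma(r\B)\subseteq X$ for some
$r>0$. If $|f-M|<r$ on $X$, the mapping $y\mapsto y-f(\sigma(y))$ sends $r\B$ into
itself. By Brouwer's theorem it has a fixed point $y$, and $f(\sigma(y))=0$.
\end{proof}

The argument in case (c) is that of \cite{Bolt75,Halk74}. Case (b) is in the
spirit of Eilenberg's theorem \cite{Eile35} that an essential mapping into the
circle stays essential after composition with an open surjection of compact
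metric spaces.

The next estimate takes the place of an error bound.

\begin{theorem}[First-order distance estimate]\label{thm:dist}
Let $G:\R^n\rightrightarrows\R^m$ satisfy $F\preceq G$. Suppose that:

(i) $G$ is asymptotically $C$-increasing at $\bar x$ relative to $S_M$;

(ii) in the case $k\ge1$, $G$ is Lipschitz near $\bar x$, \eqref{Q1} holds, and
$S$ is $k$-admissible at $\bar x$.

\noindent If $x_j\in S$, $t_j=|x_j-\bar x|\downarrow0$, $\ec(G(x_j))\le o(t_j)$
and $g(x_j)=o(t_j)$, then
$$
  \dist{x_j}{\Sol}=o(t_j).
$$
\end{theorem}

\begin{proof}
One may assume that $x_j\in S_M$. Indeed, if $k\ge1$ then $Mx_j=o(t_j)$, so by
Proposition \ref{pro:reg}(i) there are $x_j'\in S_M$ with $|x_j'-x_j|=o(t_j)$.
Then $|x_j'|/t_j\to1$ and, $G$ being Lipschitz, $\ec(G(x_j'))\le o(t_j)$.

Suppose that, for some $\epsilon\in(0,1)$, one has $\dist{x_j}{\Sol}>2\epsilon t_j$
along a subsequence. Let $\eta$ correspond to $\epsilon$ in Definition
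\ref{def:asy}. For large $j$ there is $z_j\in S_M\cap\ball{x_j}{\epsilon t_j}$
with $\ec(G(z_j))\le-\eta t_j$. After passing to a further subsequence, $z_j/t_j$
converges.

If $k=0$, put $z_j'=z_j$. If $k\ge1$, use Proposition \ref{pro:zeros} to choose
$z_j'\in S\cap g^{-1}(0)$ with $|z_j'-z_j|=o(t_j)$. From $F\preceq G$ and, when
$k\ge1$, the Lipschitz continuity of $G$, it follows that
$$
  \ec(F(z_j'))\le\ec(G(z_j))+o(t_j)\le-\eta t_j+o(t_j).
$$
So, for large $j$, one has $z_j'\in\Sol$ and $|z_j'-x_j|\le2\epsilon t_j$. This is
a contradiction.
\end{proof}

The main theorem can now be proved.

\begin{theorem}[Tangential approximation under asymptotic increase]\label{thm:main}
Let $\bar x$ be a solution to $({\rm IGE}_k)$. Suppose that:

(i) $H$ is an outer prederivative of $F$ at $\bar x$;

(ii) some mapping $G$ with $F\preceq G\preceq F_H$ (for instance, $G=F$ or
$G=F_H$) is asymptotically $C$-increasing at $\bar x$ relative to $S_M$;

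(iii) in the case $k\ge1$, $G$ is Lipschitz near $\bar x$, \eqref{Q1} holds, and
$S$ is $k$-admissible at $\bar x$.

\noindent Then
\begin{equation}\label{in:weak}
  L_H\cap\Iw{S}{\bar x}\cap\ker M\subseteq\Tang{\Sol}{\bar x}.
\end{equation}
If $H$ is Hausdorff $C$-u.s.c. at every $v\ne0$, then
\begin{equation}\label{in:strong}
  L_H\cap\Tang{S}{\bar x}\cap\ker M\subseteq\Tang{\Sol}{\bar x}.
\end{equation}
If $H$ is a Lipschitz prederivative of $F$ at $\bar x$, then \eqref{in:strong} is
an equality.
\end{theorem}

\begin{proof}
All the sets involved are cones and $0\in\Tang{\Sol}{0}$. So let $v$ be a unit
vector in the left side of \eqref{in:weak} or of \eqref{in:strong}. There are
$x_j=t_jv_j\in S$ with $t_j\downarrow0$, $|v_j|=1$ and $v_j\to v$, and in the first
case one can take $v_j=v$. Then $\ec(F_H(x_j))\le o(t_j)$, by the definition of
$L_H$ in the first case and by Proposition \ref{pro:L}(ii) in the second. Since
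$G\preceq F_H$, also $\ec(G(x_j))\le o(t_j)$. Moreover,
$g(x_j)=t_jMv_j+o(t_j)=o(t_j)$. Theorem \ref{thm:dist} provides $x_j'\in\Sol$ with
$x_j'/t_j\to v$, and hence $v\in\Tang{\Sol}{0}$.

Now let $H$ be a Lipschitz prederivative, and let $t_jv_j\in\Sol$, with
$t_j\downarrow0$ and $v_j\to v$. Clearly $v\in\Tang{S}{0}\cap\ker M$. Since
$F_H\preceq F$ and $F(t_jv_j)\subseteq C$, one has $\ec(F_H(t_jv_j))\le o(t_j)$.
Proposition \ref{pro:L}(ii) gives $d_H(v)\le0$.
\end{proof}

\begin{remark}
For $k=0$ hypothesis (iii) is void. Taking $G=F$ and using Proposition
\ref{pro:met}, Remark \ref{rem:solid} and Proposition \ref{pro:L}(i), one recovers
both assertions of \cite[Theorem 3.3]{Uder18b}. One also recovers
\cite[Theorem 3.8]{Uder18b}, because $L_H=H^{+1}(C)$ when $0\in F(\bar x)$. The
conclusion is stronger even under the old hypotheses. For example, let $S=\R^2$,
$C=\R^2_+$, $F(x)=\{x+(0,1)\}$, $\bar x=0$ and $H(v)=\{v\}$. Then
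$H^{+1}(C)=\R^2_+$, whereas $L_H=\R_+\times\R$.
\end{remark}

The choice $G=F_H$ leads to a statement in which $F$ enters only through its value
and its outer prederivative at $\bar x$. In contrast with
\cite[Corollary 3.5]{Uder18b}, no strict prederivative is needed.

\begin{corollary}[Conditions at the point]\label{cor:point}
Suppose that:

(i) $F$ has an outer prederivative $H$ at $\bar x$ which is a fan with nonempty
compact values;

(ii) \eqref{Q1} and \eqref{Q2} hold;

(iii) $S$ is $k$-admissible at $\bar x$.

\noindent Then
$$
  H^{+1}(D)\cap\Tang{S}{\bar x}\cap\ker M\subseteq\Tang{\Sol}{\bar x},
$$
with equality if $H$ is a prederivative.
\end{corollary}

\begin{proof}
The mappings $H$ and $F_H$ are Lipschitz. Apply Theorem \ref{thm:main} with
$G=F_H$, together with Propositions \ref{pro:fan} and \ref{pro:L}(i).
\end{proof}

\begin{example}[No error bound is involved]
Let $k=0$, $S=\R^2$, $C=\R^2_+$, $\bar x=0$ and
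$$
  F(x)=\{f(x)\}\times[1-x_2,2-x_2],\qquad f(x)=x_2\exp(-x_1^4/x_2^2),
$$
with $f(x_1,0)=0$. Since $|f(x)-x_2|\le\min\{|x_2|,x_1^4/|x_2|\}\le x_1^2$ for
$x_2\ne0$, the fan $H(v)=\{(v_2,-v_2)\}$ is a prederivative of $F$ at $0$. Here
$D=\R_+\times\R$ and $Q=\{(0,-1)\}$. Corollary \ref{cor:point} gives
$\Tang{\Sol}{0}=\{v:v_2\ge0\}$, while $H^{+1}(C)$ is only the line $v_2=0$.

At $x=(x_1,-\tau)$, with $x_1\ne0$ and $\tau>0$, the distance from $\Sol$ is
$\tau$, and the excess of $F(x)$ over $C$ is $\tau\exp(-x_1^4/\tau^2)$. So no
error bound, of any H\"older order, holds near $0$. Yet $F$ is asymptotically
$C$-increasing, as one sees by taking $z=x+(0,\epsilon|x|)$. In the opposite
direction, $F\equiv\{0\}$ has an error bound and is not asymptotically
$C$-increasing. The two properties are thus independent.
\end{example}

The remainder of the section concerns sharpness, beginning with hypothesis (ii).
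Recall that $S$ is {\it derivable} at $\bar x$ if $\dist{\bar x+tv}{S}=o(t)$ as
$t\downarrow0$, for every $v\in\Tang{S}{\bar x}$. Every conically parametrized set
is derivable.

\begin{theorem}[Necessity of asymptotic increase]\label{thm:nec}
Let $k=0$, let $S$ be derivable at $\bar x$, and let $H$ be a Lipschitz
prederivative of $F$ at $\bar x$. The following assertions are equivalent:

(i) $F$ is asymptotically $C$-increasing at $\bar x$ relative to $S$;

(ii) inclusion \eqref{in:strong} holds when $F$ is replaced by any mapping that
has the same value at $\bar x$ and admits $H$ as an outer prederivative there;

(iii) inclusion \eqref{in:strong} holds when $F$ is replaced by $F+p$, for any
$C^1$ mapping $p:\R^n\longrightarrow\R^m$ vanishing at $\bar x$ together with its
derivative.
\end{theorem}

\begin{proof}
A mapping $\tilde F$ as in (ii) satisfies
$\tilde F\preceq F_H\preceq F\preceq F_H=\tilde F_H$. So (i) implies (ii), by
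Theorem \ref{thm:main} applied to $\tilde F$ with $G=F$. Clearly (ii) implies
(iii).

Suppose that (i) fails. Then there are $\epsilon>0$ and $x_j\in S$, with
$t_j=|x_j|\in(0,1/j]$, such that
\begin{equation}\label{in:fail}
  \ec(F(x_j))\le t_j/j,\qquad
  \ec(F(z))>-t_j/j\quad\forall z\in S\cap\ball{x_j}{\epsilon t_j}.
\end{equation}
Along a subsequence, $x_j/t_j\to v\in\Sph$. By Proposition \ref{pro:L}(ii) and
$F\preceq F_H\preceq F$,
\begin{equation}\label{eq:lim}
  \ec(F(s_iu_i))/s_i\to d_H(u)\quad\hbox{whenever }s_i\downarrow0,\ u_i\to u.
\end{equation}
In particular, $v\in L_H\cap\Tang{S}{0}$.

Let $u\in\Tang{S}{0}$ and $|u-v|<\epsilon$. By derivability there are $z_j\in S$
with $z_j/t_j\to u$, and they lie in $\ball{x_j}{\epsilon t_j}$ for large $j$.
From \eqref{in:fail} and \eqref{eq:lim} one gets $d_H(u)\ge0$. Now put
$$
  K=\{x\in S\setminus\{0\}:\ |\,x/|x|-v\,|\le\epsilon/2\}.
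$$
By \eqref{eq:lim} and the compactness of $\Sph$, the lower limit of
$\ec(F(x))/|x|$ as $x\to0$ in $K$ is nonnegative. Hence there is a continuous
increasing function $\vartheta:\R_+\longrightarrow\R_+$, with $\vartheta(0)=0$,
such that $\ec(F(x))>-|x|\vartheta(|x|)$ for all $x\in K$ near $0$. The mapping
$$
  p(x)=-\Big(\int_0^{2|x|}\vartheta(s)\,ds\Big)\bar c
$$
is of the kind allowed in (iii), and the integral is at least
$|x|\vartheta(|x|)$. By Remark \ref{rem:exc}(iii), $\ec(F(x)+p(x))>0$ for all
$x\in K$ near $0$. So $v$ is not tangent to the solution set of the perturbed
problem, and (iii) fails.
\end{proof}

\begin{remark}
For convex $S$, conditions \eqref{Q1} and \eqref{Q2} in Corollary \ref{cor:point}
are needed if the first-order data are to guarantee any nonzero tangent direction.
Let $\bar x=0$. If one of the conditions fails, then $\theta q+M^\top\mu+\nu=0$
for some $\theta\ge0$, $q\in Q$, $\nu\in\Nor{S}{0}$ and $\mu\in\R^k$, with
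$(\theta,\mu)\ne0$; the term $\theta q$ is absent if $\theta=0$. Consider the
system with data $F_H(x)-|x|^2\bar c$ and $Mx+|x|^2\mu$. Any solution $x$
satisfies $H(x)-|x|^2\bar c\subseteq D$, so $h(x)\le-|x|^2$. Therefore
$$
  0=\langle\theta q+M^\top\mu+\nu,x\rangle\le-(\theta+|\mu|^2)|x|^2,
$$
and $x=0$.
\end{remark}

It remains to discuss the bounds on $k$. Both counterexamples come from one
construction. It is a piecewise linear version of Strother's continuous set-valued
mapping of the disc without fixed points \cite{Stro53}, whose values are a circle
with a moving arc removed. For $w\in\R^2$ and $\rho\ge0$, let $\pi_\rho(w)$ be the
projection of $w$ onto $[-\rho,\rho]^2$, let
$r(w,\rho)=\min\{\rho,\|w\|_\infty-\rho\}$, and put
$$
  \Phi(w,\rho)=\{z\in\R^2:\ \|z\|_\infty=\rho,\
  \|z-\pi_\rho(w)\|_1\ge r(w,\rho)\}.
$$

\begin{proposition}[A square with a moving gap]\label{pro:Phi}
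The mapping $\Phi$ has nonempty compact values and is Lipschitz on
$\R^2\times\R_+$. Its graph is a finite union of polyhedral cones. Moreover,
\begin{equation}\label{eq:gap}
  z\notin\Phi(2z,\rho),\quad\forall z\in\R^2,\ \forall\rho>0.
\end{equation}
\end{proposition}

\begin{proof}
The function $\beta(w,\rho,z)=r(w,\rho)-\|z-\pi_\rho(w)\|_1$ is continuous,
piecewise linear and positively homogeneous, hence Lipschitz. The graph of $\Phi$
is defined by $\|z\|_\infty=\rho$ and $\beta\le0$. So it is a finite union of
polyhedral cones, and the values of $\Phi$ are compact.

Next, it is claimed that
\begin{equation}\label{in:arc}
  \dist{y}{\Phi(w,\rho)}\le\beta(w,\rho,y)_+\quad\hbox{whenever }\|y\|_\infty=\rho.
\end{equation}
Only the case $\beta(w,\rho,y)>0$ needs an argument. Then $0<r(w,\rho)\le\rho$,
and $\pi_\rho(w)$ lies on the boundary of the square $[-\rho,\rho]^2$. Two
boundary points at $\|\cdot\|_1$-distance at most $\rho$ lie on the same side or
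on adjacent sides, and for such points this distance is the length of the shorter
boundary arc joining them. So $\Phi(w,\rho)$ is the boundary of the square minus
the open arc with midpoint $\pi_\rho(w)$ and half-length $r(w,\rho)$. The point
$y$ lies on this arc, at $\|\cdot\|_1$-distance $\beta(w,\rho,y)$ from the nearer
endpoint. This proves \eqref{in:arc}, and shows that the values are nonempty.

Given $z\in\Phi(w,\rho)$ and $(w',\rho')$, choose $y$ with $\|y\|_\infty=\rho'$
and $\|y-z\|_\infty=|\rho-\rho'|$. Since $\beta(w,\rho,z)\le0$, the number
$\beta(w',\rho',y)$ is at most a fixed multiple of $|w-w'|+|\rho-\rho'|$. By
\eqref{in:arc}, $\Phi$ is Lipschitz.

Finally, let $\|z\|_\infty=\rho>0$. Then $r(2z,\rho)=\rho$. The $i$-th coordinates
of $z$ and $\pi_\rho(2z)$ differ by $\min\{|z_i|,\rho-|z_i|\}$, which is $0$ for
one index and at most $\rho/2$ for the other. This gives \eqref{eq:gap}.
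\end{proof}

\begin{theorem}[Sharpness of the codimension thresholds]\label{thm:sharp}
For every $k\ge2$ there are a closed semialgebraic set $S$ in some $\R^n$, a
continuous semialgebraic mapping $g:\R^n\longrightarrow\R^k$ differentiable at
$\bar x=0$, and a unit vector $v$, such that \eqref{Q1} holds and
$$
  S\cap g^{-1}(0)=\{0\},\qquad v\in\Tang{S}{0}\cap\ker M,\qquad
  v\perp\Nor{S}{0}.
$$
Moreover:

(i) for every $k\ge2$, one can arrange that $g$ is locally Lipschitz,
$\Tang{S}{0}$ is a subspace, and $\Nor{S}{0}$ is its orthogonal complement;

(ii) for every $k\ge3$, one can instead arrange that $S$ is a finite union of
polyhedral cones.
\end{theorem}

\begin{proof}
It suffices to treat $k=2$ in (i) and $k=3$ in (ii). Indeed, one can then replace
$S$ by $S\times\R^d$ and $g$ by $(x,x')\mapsto(g(x),x')$.

The following standard fact will be used. Let $S$ be the closed graph of a
set-valued mapping that is Lipschitz with constant $\ell$ near $0$, and let
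$0\in S$. Then
\begin{equation}\label{in:normal}
  (p^*,z^*)\in\Nor{S}{0}\quad\Longrightarrow\quad|p^*|\le\ell|z^*|,
\end{equation}
where $p^*$ refers to the argument and $z^*$ to the value. To see this, note that
at each point of $S$ near $0$, and for each $p^*$, there is a tangent vector
$(p^*,\zeta)$ with $|\zeta|\le\ell|p^*|$. If $(p^*,z^*)$ belongs to the dual of
the contingent cone at that point, then $|p^*|^2\le\ell|p^*||z^*|$. Passing to the
limit gives \eqref{in:normal}.

\smallskip
(i) In the variables $x=(w,s,z)\in\R^2\times\R\times\R^2$, put
$$
  S=\{x:\ z\in s^2\Phi(w,s^2)\},\qquad
  g(x)=w-(1-s^2)\pi_{2s^2}(w)-2\pi_{s^4}(z).
$$
The set $S$ is closed and semialgebraic. The mapping $g$ is semialgebraic and
locally Lipschitz, and $g(x)=w+O(s^2)$ near $0$, so $Mx=w$.

The mapping $(w,s)\mapsto s^2\Phi(w,s^2)$ has nonempty values, contained in
$[-s^4,s^4]^2$. Hence $\Tang{S}{0}=\{x:z=0\}$. By Proposition \ref{pro:Phi}, its
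Lipschitz constant on the strip $|s|\le\delta$ is $O(\delta^2)$ as
$\delta\downarrow0$. So \eqref{in:normal} holds for every $\ell>0$, and
$\Nor{S}{0}=\Tang{S}{0}^\perp$. Thus \eqref{Q1} holds, and the unit vector $v$ of
the $s$-axis has the required properties.

Let $x\in S$ and $g(x)=0$. If $s=0$, then $z=0$ and $w=0$. Suppose that $s\ne0$,
and write $z=s^2y$ with $y\in\Phi(w,s^2)$. Since $\|z\|_\infty=s^4$, the equation
becomes
$$
  w-(1-s^2)\pi_{2s^2}(w)=2s^2y.
$$
The left side is injective in $w$, because it acts on each coordinate as a
continuous piecewise linear function with slopes $s^2$ and $1$. As
$\|2y\|_\infty=2s^2$, the point $w=2y$ solves the equation, and hence is its only
solution. Then $y\in\Phi(2y,s^2)$, contrary to \eqref{eq:gap}.

\smallskip
(ii) In the variables $x=(w,a,s,z)\in\R^2\times\R\times\R\times\R^2$, put
$$
  R=\max\{\|w\|_\infty,|a|\},\qquad S=\{x:\ z\in\Phi(w,R/2)\}.
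$$
By Proposition \ref{pro:Phi}, $S$ is a finite union of polyhedral cones, and it is
the graph of a Lipschitz mapping of $(w,a,s)$. Let $b=\min\{1,(2-R/s^2)_+\}$ for
$s\ne0$, let $b=0$ for $s=0$, and define
$$
  g(x)=\big((1-b)w-b\,\pi_{s^2}(z),\ (1-b)a+(s^2-R)_+\big)\in\R^3.
$$
Since $b>0$ only where $R<2s^2$, one has $\|g(x)-(w,a)\|_\infty\le3s^2$. So the
semialgebraic mapping $g$ is continuous also where $s=0$, and it is differentiable
at $0$ with $Mx=(w,a)$. Condition \eqref{Q1} follows from \eqref{in:normal}. The
set $S$ is invariant under translations along the $s$-axis, so the unit vector $v$
of this axis has the required properties.

Let $x\in S$ and $g(x)=0$. If $s=0$, then $(w,a)=0$, and hence $z=0$. Suppose that
$s\ne0$. If $R<s^2$, then $b=1$ and the last component of $g(x)$ is positive. If
$R\ge2s^2$, then $g(x)=(w,a)\ne0$. Therefore $s^2\le R<2s^2$. In this range $b>0$
and $0<\|z\|_\infty=R/2<s^2$, so the equations read
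$$
  (1-b)w=bz,\qquad(1-b)a=0.
$$
The first one shows that $b<1$ and that $w$ is a positive multiple of $z$. The
second one gives $a=0$, so $\|w\|_\infty=R=2\|z\|_\infty$. Thus $w=2z$, contrary
to \eqref{eq:gap}.
\end{proof}

Complete these examples with $F\equiv\{\bar c\}$ and $H\equiv\{0\}$. Then
$D=\R^m$, $Q=\varnothing$ and $L_H=\R^n$. Every hypothesis of Theorem
\ref{thm:main} and Corollary \ref{cor:point} other than admissibility is
fulfilled, and yet \eqref{in:strong} fails, because $\Sol=\{0\}$. So these results
hold for all closed sets $S$ if and only if $k\le1$, and for all finite unions of
polyhedra if and only if $k\le2$. Part (i) is a semialgebraic instance of the
phenomenon discovered in \cite{Bres07}. It also shows that the conical
parametrization cannot be omitted from cases (b) and (c) of Definition
\ref{def:adm}.

\section{Applications to constrained optimization}\label{Sect4}

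Given $\varphi:\R^n\longrightarrow\R$, consider the problem
$$
  \min_{x\in S}\varphi(x)\quad\hbox{subject to}\quad F(x)\subseteq C,\quad g(x)=0.
  \leqno({\rm P})
$$
The Fr\'echet upper subdifferential $\widehat\partial^+\varphi(\bar x)$ is the set
of all $x^*$ such that
$\varphi(x)\le\varphi(\bar x)+\langle x^*,x-\bar x\rangle+o(|x-\bar x|)$. Let
$\cone Q$ denote the smallest convex cone containing $Q$ and $0$.

\begin{theorem}[Necessary optimality condition]\label{thm:noc}
Let $\bar x$ be a local solution to $({\rm P})$. Under the hypotheses of Corollary
\ref{cor:point},
\begin{equation}\label{in:noc}
  -\widehat\partial^+\varphi(\bar x)\subseteq\cone Q+M^\top(\R^k)+\Nor{S}{\bar x}.
\end{equation}
\end{theorem}

\begin{proof}
Let $x^*\in\widehat\partial^+\varphi(0)$ and $T=\Tang{S}{0}$. Local optimality
gives $\langle x^*,v\rangle\ge0$ for all $v\in\Tang{\Sol}{0}$. By Corollary
\ref{cor:point}, this holds in particular on $K=\{v\in T:Mv=0,\ h(v)\le0\}$.

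In view of \eqref{in:NT}, Proposition \ref{pro:reg} applies to $E=T$; one uses
part (ii) if $D\ne\R^m$ and part (i) otherwise. So, for $v\in T$ near $0$,
$$
  \langle x^*,v\rangle\ge-|x^*|\,\dist{v}{K}\ge-\kappa|x^*|\big(|Mv|+h(v)_+\big).
$$
Thus $0$ is a local minimizer over $T$ of the finite convex function
$\psi(v)=\langle x^*,v\rangle+\kappa|x^*|(|Mv|+h(v)_+)$. At such a point one has
$0\in\partial\psi(0)+\Nor{T}{0}$ (see \cite[Theorem 8.15]{RocWet98}). Since
$$
  \partial\psi(0)=x^*+\kappa|x^*|\big(M^\top(\B)+\conv(Q\cup\{0\})\big),
$$
the assertion follows from \eqref{in:NT}.
\end{proof}

\begin{corollary}[Multiplier rule]
In Theorem \ref{thm:noc}, suppose that $\varphi$ is differentiable at $\bar x$ and
that $H(v)=\{\Lambda v:\Lambda\in{\mathcal G}\}$, for a nonempty compact convex
set ${\mathcal G}$ of linear mappings. Then there are
$\Lambda_1,\dots,\Lambda_n\in{\mathcal G}$, $y_1,\dots,y_n\in D^\ominus$ and
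$\mu\in\R^k$ such that
$$
  0\in\nabla\varphi(\bar x)+\sum_{i=1}^n\Lambda_i^\top y_i+M^\top\mu
  +\Nor{S}{\bar x}.
$$
\end{corollary}

\begin{proof}
The function $h$ is the support function of the compact set
$\{\Lambda^\top\lambda:\Lambda\in{\mathcal G},\ \lambda\in D^\ominus\cap\Sph\}$,
so $Q$ is the convex hull of this set. Apply \eqref{in:noc} and Carath\'eodory's
theorem for cones.
\end{proof}

In comparison with \cite[Theorem 4.3]{Uder18b}, for $k=0$ the set $S$ is now an
arbitrary closed set, and the prederivative need not be strict. The multiplier
rule does not require ${\mathcal G}$ to be a polytope. Its multipliers also lie in
the smaller cone $D^\ominus\subseteq C^\ominus$, which expresses complementary
slackness: if $F(\bar x)=\{y\}$, then $D^\ominus=C^\ominus\cap y^\perp$.

Finally, the thresholds of Section \ref{Sect3} are sharp for optimality conditions
too. In the examples of Theorem \ref{thm:sharp}, take $F\equiv\{\bar c\}$ and
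$\varphi=\langle v,\cdot\rangle$. The origin is the only feasible point, so it
solves $({\rm P})$. The right side of \eqref{in:noc} is orthogonal to $v$, so
\eqref{in:noc} fails. With continuous equations differentiable only at the
solution, the multiplier rule with the limiting normal cone therefore holds for
all closed sets $S$ exactly when $k\le1$, and for all finite unions of polyhedra
exactly when $k\le2$.

\end{document}
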